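\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{remark}{Remark}
\newcommand\norm[1]{\lVert#1\rVert}
\newcommand\Of{{\Omega_f}}
\newcommand\Op{{\Omega_p}}
\newcommand\HH{{\mathcal H}}
\newcommand\bu{\bm u}
\newcommand\bn{\bm n}
\newcommand\bg{\bm g}
\newcommand\bphi{\bm\phi}
\newcommand\bsig{\bm\sigma}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\begin{frontmatter}

\title{Logarithmic pressure at an oblique hinge: sharp convergence rates for a 3D fluid - 2D plate interaction system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider unsteady Stokes flow in a convex polyhedron, coupled to a hinged Kirchhoff plate that occupies a convex polygon in one face. We show that the pressure has a logarithmic singularity along every side about which the plate turns, unless the plate meets the wall there at a right angle. In the presence of this singularity, no piecewise polynomial velocity of fixed degree has an $H^1$ error smaller than $ch$ on quasi-uniform meshes, or smaller than $c/N$ on any shape-regular mesh with $N$ elements. If one side is oblique, this barrier holds, in a time-integrated norm, for an open dense set of unforced finite-energy motions. We then analyze the Lagrange multiplier scheme of Besabe and Lee on matching meshes with projected initial data. The solution is assumed smooth in time, but no spatial regularity beyond the energy class is assumed. On quasi-uniform meshes with $\delta t=o(h)$, the error is comparable, up to $o(h)$, to $h$ times a weighted norm of the angular velocity of the hinge. Graded meshes restore second order for quadratic elements with $O(h^{-3})$ unknowns, and attain the limiting spatial rate $N^{-1}$ for every degree $k\ge4$.
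\end{abstract}

\begin{keyword}
Fluid-structure interaction \sep Stokes equations \sep Hinged Kirchhoff plate \sep Edge singularities \sep Lower error bounds \sep Graded meshes
\end{keyword}
\end{frontmatter}

\section{Introduction}

A thin elastic wall in contact with a viscous fluid is commonly modeled as a two-dimensional plate on the boundary of a three-dimensional flow domain. The cost of simulating such a fluid-structure interaction (FSI) system depends on the work needed to solve the coupled equations on a given mesh, and on the mesh needed to reach a given accuracy. The latter is decided by the smoothness of the solution, in particular along the line where the plate meets the rigid wall.

Much of the theory for Stokes flow under a plate concerns clamped plates \cite{CR,AB,AC}. Besabe and Lee \cite{BL1} split the plate equation into two second-order equations, which continuous elements can handle, and derived a priori error estimates. In \cite{BL2} they treated a hinged plate that may be slanted, solved each time step through a Schur complement system for the pressure and the traction, and observed second-order convergence in $H^1$ on a manufactured solution. Error estimates of full order for thin structures rest on smoothness of the exact solution; see for example \cite{LSXY}, where a periodic geometry removes the junction with the wall. The closest regularity result that we know of is due to Dong, Huang and Li \cite{DHL}, who prove weighted $H^2$ estimates for a two-dimensional fluid and a thick solid whose interface meets the boundary.

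Flow near corners has a long history of its own. Moffatt \cite{Mof} found the plane Stokes flow between two rigid hinged planes, whose pressure is logarithmic; see also \cite{MD}. It is the local profile used below. The related compatibility conditions for divergence-free fields on polygons appear in \cite{ASV}. Stokes regularity in polyhedra is developed in \cite{Dau,MR}, and isotropic mesh grading for elliptic problems, with its limitations near edges, in \cite{ASW}. We are not aware of a result that identifies the regularity, or the true convergence rate, for the hinged Stokes-plate system.

In this work we determine both, for a convex polyhedral container and a convex polygonal plate. Let the plate meet the wall at the dihedral angle $\omega\in(0,\pi]$, let $\alpha$ be its angular velocity about the hinge, and let $r$ be the distance to the hinge. For solutions that are smooth in time, we prove that the pressure behaves like
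\begin{equation}\label{eq:gamma}
2\nu_f\,\gamma(\omega)\,\alpha\log r,\qquad
\gamma(\omega)=\frac{\cos\omega}{\sin\omega-\omega\cos\omega},
\end{equation}
and that this is the only obstruction to $H^2\times H^1$ regularity (Theorem~\ref{thm:reg}). The coefficient $\gamma$ vanishes only at $\omega=\pi/2$. In particular, it is nonzero for a plate mounted flush in a flat wall. There are three consequences.
\begin{enumerate}
\item If $\gamma\alpha\ne0$, no method of fixed polynomial degree on shape-regular meshes has an $H^1$ velocity error below $c/N_E$, where $N_E$ is the number of mesh edges along the hinge (Theorem~\ref{thm:lower}). A time-integrated version needs only finite energy. It covers the slanted plate experiment of \cite{BL2} on sufficiently long time intervals.
\item For solutions that are smooth in time, with matching quasi-uniform meshes, projected initial data and $\delta t=o(h)$, the error of the scheme of \cite{BL2} is comparable to $h\norm{\gamma\alpha}_{L^2(\partial\Op)}$ up to $o(h)$. This holds for every degree $k\ge2$ (Theorem~\ref{thm:main}).
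\item For the same solutions and initial data, graded matching meshes give the spatial rate $N^{-2/3}$ for $k=2$, as for a smooth solution. For $k\ge4$ they give $N^{-1}$, which matches the lower bound (Corollary~\ref{cor:N}).
\end{enumerate}

Sections~\ref{sec:gov} and \ref{sec:disc} describe the model and the scheme. We study regularity in Sec.~\ref{sec:reg}, prove the lower bounds in Sec.~\ref{sec:lower}, and prove the error estimates in Sec.~\ref{sec:upper}. In Sec.~\ref{sec:tests} we return to the two experiments of \cite{BL2}, and Sec.~\ref{sec:concl} concludes.

\section{Governing Equations}\label{sec:gov}

Let $\Of\subset\mathbb R^3$ be a bounded convex polyhedron, and let $\Op$ be a convex polygon contained in one of its faces, possibly the whole face. The rest of the boundary is the rigid wall $S$, and $\bn$ is the outward normal on $\Op$. For $\rho_f,\nu_f,\rho_p>0$ and $\rho\ge0$, the model of \cite{BL2} is
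\begin{align*}
&\rho_f\partial_t\bu-\nabla\cdot\bsig=\bm f,\quad \nabla\cdot\bu=0,\quad \bsig=2\nu_fD(\bu)-p\bm I&&\text{in }\Of,\\
&\rho_p\partial_{tt}w-\rho\Delta\partial_{tt}w+\Delta^2w=-(\bsig\bn)\cdot\bn,\quad \bu=\partial_tw\,\bn&&\text{on }\Op,
\end{align*}
with $\bu=\bm0$ on $S$ and $w=\Delta w=0$ on $\partial\Op$. Here $D$ is the symmetric gradient. We write $v=\partial_tw$, $z=-\Delta w$ and $\bg=\bsig\bn$.

Let $E_1,\dots,E_J$ be the sides of $\Op$, and let $\omega_j\in(0,\pi]$ be the dihedral angle of $\Of$ along $E_j$. We call $E_j$ \emph{oblique} if $\omega_j\ne\pi/2$, that is, if $\gamma_j=\gamma(\omega_j)\neq0$. The denominator in \eqref{eq:gamma} is positive on $(0,\pi]$. To each side we attach cylindrical coordinates $(s,r,\theta)$ in which $E_j=\{0<s<L_j,\ r=0\}$, the plate lies in $\{\theta=0\}$, and $\Of\subset\{0<\theta<\omega_j\}$.

We denote $L^2$ products and norms by $(\cdot,\cdot)$ and $\norm\cdot$, adding the domain when needed, and $H^m$ norms by $\norm\cdot_m$. The constants in $\lesssim$ and $\asymp$ may depend on the geometry, the physical parameters, the final time $T$, the orders of derivatives and polynomials, and the constants of the mesh family. They do not depend on the solution, the mesh size or the time step. Set
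\begin{gather*}
\bm U=\{\bphi\in [H^1(\Of)]^3:\bphi=\bm0\text{ on }S\},\quad W=H_0^1(\Op),\quad W^2=W\cap H^2(\Op),\\
\mathcal V=\{(\bphi,\eta)\in\bm U\times W^2:\bphi=\eta\bn\text{ on }\Op\},\quad
m_p(v,\eta)=\rho_p(v,\eta)+\rho(\nabla v,\nabla\eta),
\end{gather*}
and let $\mathcal V_0\subset\mathcal V$ consist of the pairs with $\nabla\cdot\bphi=0$. By convexity, $\Delta:W^2\to L^2(\Op)$ is an isomorphism \cite{Gri}. We fix a bounded extension $\mathcal E:W\to\bm U$ with $\mathcal E\eta=\eta\bn$ on $\Op$. The divergence maps $[H_0^1(\Of)]^3$ onto the $L^2$ functions of mean zero. Hence it maps $\mathcal V$ onto $L^2(\Of)$, and every $\eta\in W^2$ of mean zero belongs to a pair in $\mathcal V_0$.

A weak solution satisfies $\nabla\cdot\bu=0$, $\bu=v\bn$ on $\Op$, and
\begin{equation}\label{eq:weak}
\frac{d}{dt}\big[\rho_f(\bu,\bphi)+m_p(v,\eta)\big]+2\nu_f(D(\bu),D(\bphi))+(\Delta w,\Delta\eta)=(\bm f,\bphi)
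\end{equation}
for all $(\bphi,\eta)\in\mathcal V_0$. In particular $\int_\Op v=0$. The energy of $X=(\bu,v,z)$ is
\[
\norm X_\HH^2=\rho_f\norm\bu^2+m_p(v,v)+\norm z^2 .
\]
The resolvent problem for \eqref{eq:weak} is coercive on $\mathcal V_0$. For $\bm f=\bm0$, the Lumer--Phillips theorem therefore gives a contraction semigroup on the states with $w\in W^2$ and $(\bu,v)$ in the energy closure of $\mathcal V_0$. We call its trajectories \emph{free motions}. They satisfy $\bu\in L^2(0,\infty;\bm U)$.

A weak solution is \emph{time-smooth} if $\bm f$ is smooth on $\overline{\Omega}_f\times[0,T]$ and
\[
\bu\in C^\infty([0,T];\bm U),\qquad w\in C^\infty([0,T];W^2).
\]
Mollifying any free motion in time gives such a solution. Time derivatives of a time-smooth solution are again time-smooth.

We say that the plate \emph{turns about $E_j$ in $(0,T)$} if the slope $\partial_rw(t)|_{E_j}$ is not constant in $t\in(0,T)$. This is the typical situation.

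\begin{lemma}\label{lem:turn}
Consider a free motion with initial displacement $w_0$. Let $w_\infty\in W^2$ be the equilibrium defined by $\int w_\infty=\int w_0$ and $(\Delta w_\infty,\Delta\eta)=0$ for all $\eta\in W^2$ of mean zero. If $\partial_rw_0\not\equiv\partial_rw_\infty$ on $E_j$, then the plate turns about $E_j$ in $(0,T)$ for all large $T$. Moreover, for each fixed $T>0$, it turns about $E_j$ in $(0,T)$ for an open dense set of initial states.
\end{lemma}

\begin{proof}
The averages $\bar w_T=T^{-1}\int_0^Tw\,dt$ are bounded in $W^2$ and have the same integral as $w_0$. Averaging \eqref{eq:weak} gives $(\Delta\bar w_T,\Delta\eta)=O(T^{-1/2})$ for each $\eta$ of mean zero. Thus $\bar w_T\rightharpoonup w_\infty$ in $W^2$. If the slope were constant for all time, we would get $\partial_rw_0=\partial_rw_\infty$ on $E_j$.

The states for which the plate does not turn in $(0,T)$ form a closed subspace. It is proper: take a motion whose $w_0$ has mean zero and nonzero slope on $E_j$, and restart it at a suitable time.
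\end{proof}

\section{Fully discrete problem}\label{sec:disc}

Let $\mathcal T_h$ be a shape-regular family of conforming tetrahedral meshes of $\Of$ in which $\overline\Omega_p$ is a union of faces. These faces form the plate mesh. We assume that every tetrahedron has a vertex inside $\Of$. Let $\Sigma$ be the union of $\partial\Op$ and the edges of $\Of$, and put $d(x)=\dist(x,\Sigma)$. For a grading exponent $0\le\beta<1$ we assume that the element diameters satisfy
\begin{equation}\label{eq:grading}
h_K\asymp h\max\{\dist(K,\Sigma),h_*\}^\beta,\qquad h_*=h^{1/(1-\beta)}.
\end{equation}
The case $\beta=0$ is that of quasi-uniform meshes. Elements touching $\Sigma$ have size $\asymp h_*$.

Fix $k\ge2$. The spaces $\bm U_h\subset\bm U$ and $W_h\subset W$ consist of continuous piecewise polynomials of degree $k$. The pressure space $Q_h$ and the vector-valued multiplier space $\bm G_h$ on $\Op$ consist of continuous piecewise polynomials of degree $k-1$. The computations in \cite{BL2} use $k=2$. On our meshes, the Taylor--Hood pair formed by $\bm U_h\cap[H^1_0(\Of)]^3$ and $Q_h/\mathbb R$ is uniformly inf-sup stable \cite{Bof,DST}.

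For $X=(\bu,v,z)$, $Y=(\bphi,\eta,\zeta)$ and $y=(p,\bg)$, define
\begin{align*}
a(X,Y)&=2\nu_f(D(\bu),D(\bphi))+(\nabla z,\nabla\eta)-(\nabla v,\nabla\zeta),\\
b(Y,y)&=-(p,\nabla\cdot\bphi)+(\bg,\eta\bn-\bphi)_\Op .
\end{align*}
Let $\mathcal X_h=\bm U_h\times W_h\times W_h$, and let $\mathcal K_h$ be the set of $Y\in\mathcal X_h$ with $b(Y,\cdot)=0$ on $Q_h\times\bm G_h$. With $t^n=n\delta t$ and $\dot X^n=(X^n-X^{n-1})/\delta t$, the scheme is to find $X_h^n\in\mathcal K_h$ and $y_h^n\in Q_h\times\bm G_h$ such that
\begin{equation}\label{eq:scheme}
(\dot X_h^n,Y)_\HH+a(X_h^n,Y)+b(Y,y_h^n)=(\bm f(t^n),\bphi)\qquad\forall Y\in\mathcal X_h .
\end{equation}
The displacement is $w_h^n=T_hz_h^n$, where $T_h:L^2(\Op)\to W_h$ is defined by $(\nabla T_hz,\nabla\zeta)=(z,\zeta)$ for $\zeta\in W_h$. The equation tested with $\zeta$ says that $v_h^n=\dot w_h^n$. Eliminating $v_h^n$ gives the system that is solved in \cite{BL2} through its Schur complement.

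Since $a(Y,Y)\ge0$, the function $X_h^n$ exists and is unique, and a multiplier $y_h^n$ exists. Lemma~\ref{lem:stab} below shows that $p_h^n$ is unique for small $h$. We need neither uniqueness of $\bg_h^n$ nor an inf-sup condition for $\bm G_h$.

\section{Regularity near the hinge}\label{sec:reg}

In the coordinates of $E_j$, put $\vartheta=2\theta-\omega_j$ and define Moffatt's flow \cite{Mof} by
\begin{gather*}
\Psi_j=\frac{r^2}{4}\Big(1-\frac{\sin\vartheta-\vartheta\cos\omega_j}{\sin\omega_j-\omega_j\cos\omega_j}\Big),\\
\bm V_j=\frac1r\partial_\theta\Psi_j\,\bm e_r-\partial_r\Psi_j\,\bm e_\theta,\qquad P_j=2\nu_f\gamma_j\log r .
\end{gather*}
The field $\bm V_j$ is divergence free. It equals $-r\bm e_\theta=r\bn$ at $\theta=0$ and vanishes at $\theta=\omega_j$. The stream function $\Psi_j$ is a quadratic polynomial plus $\gamma_jr^2\theta/2$, so $\Delta\bm V_j=2\gamma_j\bm e_r/r$. Consequently,
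\begin{equation}\label{eq:profile}
\nu_f\Delta\bm V_j=\nabla P_j,\qquad |\bm V_j|+r|\nabla\bm V_j|\lesssim r,\qquad |\nabla^2\bm V_j|+|\nabla P_j|\lesssim|\gamma_j|/r .
\end{equation}

We first consider a solution $(\bu,p)\in\bm U\times L^2(\Of)$ of the stationary problem
\begin{equation}\label{eq:static}
-\nu_f\Delta\bu+\nabla p=\bm F,\quad\nabla\cdot\bu=0\ \text{ in }\Of,\qquad \bu=v\bn\ \text{ on }\Op,
\end{equation}
with $\bm F\in[L^2(\Of)]^3$ and $v\in W^2$. Let $\alpha_j(s)=\partial_rv|_{E_j}$. We extend it by zero outside $(0,L_j)$ and regard it as a function on $\Of$ that depends on $s$ only. Put
\[
\Lambda(v)=\Big(\sum_j\gamma_j^2\norm{\alpha_j}_{E_j}^2\Big)^{1/2}.
\]
We use two known results.
\begin{enumerate}
\item[(R1)] If $v=0$, then $\norm\bu_2+\norm{\nabla p}\lesssim\norm{\bm F}$, because $\Of$ is a convex polyhedron \cite{Dau}.
\item[(R2)] Every $q\in H_0^1(\Of)$ of mean zero is the divergence of some $\bphi\in[H_0^2(\Of)]^3$ with $\norm\bphi_2\lesssim\norm q_1$ \cite[Sec.~III.3]{Gal}.
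\end{enumerate}

\begin{theorem}\label{thm:reg}
Every solution of \eqref{eq:static} satisfies
\begin{equation}\label{eq:decomp}
\Big\lVert\nabla^2\bu-\sum_j\alpha_j\nabla^2\bm V_j\Big\rVert_\Of+\Big\lVert\nabla p-\sum_j\alpha_j\nabla P_j\Big\rVert_\Of\lesssim\norm{\bm F}+\norm v_2 .
\end{equation}
In particular $(\bu,p)\in W^{2,3/2}\times W^{1,3/2}$, and the three conditions $\bu\in H^2$, $p\in H^1$ and $\Lambda(v)=0$ are equivalent.
\end{theorem}

\begin{proof}
\emph{Step 1: splitting the datum.} Let $d_0(x)$ be the product of the distances from $x\in\Op$ to the vertices of $\Op$. Near a vertex, the derivative of $v$ in the direction of either adjacent side vanishes on that side. The two directions are independent. Poincar\'e's inequality on circular arcs, applied to these derivatives and then to $v$, gives
\begin{equation}\label{eq:hardy}
\norm{d_0^{-1}\nabla v}+\norm{d_0^{-2}v}\lesssim\norm v_2 .
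\end{equation}
Choose $c>0$ so small that the sets
\[
Z_j=\{0<s<L_j,\ 0<r\le cs(L_j-s),\ 0\le\theta\le\omega_j\}
\]
are disjoint, and $Z_j$ meets $\partial\Of$ only at $\theta=0$, inside $\Op$, and at $\theta=\omega_j$, inside $S$. Let $\chi$ be smooth, with $\chi=1$ on $[0,\frac12]$ and $\chi=0$ on $[1,\infty)$. Set
\[
v_j=\chi\Big(\frac{r}{cs(L_j-s)}\Big)v\ \text{ on }Z_j\cap\Op,\qquad v_0=v-\sum_{j\ge1}v_j,
\]
with $v_j=0$ elsewhere. The $i$th derivatives of the cutoffs are $O(d_0^{-i})$. By \eqref{eq:hardy}, the $H^2$ norm of each $v_j$, and its weighted norms as in \eqref{eq:hardy}, are $\lesssim\norm v_2$.

\emph{Step 2: lifting $v_j$ for $j\ge1$.} On the half-plane $\mathbb H=\{(s,r):r>0\}$, the function $v_j$ is in $H^2$ and vanishes at $r=0$. Put
\[
A=\frac{v_j}{r}=\int_0^1\partial_rv_j(s,\tau r)\,d\tau .
\]
Minkowski's inequality bounds $A$ in $H^1(\mathbb H)$, and its trace is $\alpha_j$. Differentiating $v_j=rA$ twice and using Hardy's inequality in $r$, we obtain
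\begin{equation}\label{eq:A}
\norm{A}_{1,\mathbb H}+\norm{r\nabla^2_{s,r}A}_{\mathbb H}+\norm{(A-\alpha_j)/r}_{\mathbb H}\lesssim\norm v_2 .
\end{equation}
Define $\bu_j=A\bm V_j\in\bm U$ and $p_j=AP_j\in L^2(\Of)$. Then $\bu_j=v_j\bn$ on $\Op$, and \eqref{eq:profile} gives
\begin{multline*}
|\nabla^2\bu_j-\alpha_j\nabla^2\bm V_j|+|\nabla p_j-\alpha_j\nabla P_j|\\
\lesssim(1+|\log r|)|\nabla A|+r|\nabla_{s,r}^2A|+|A-\alpha_j|/r .
\end{multline*}
The volume element is $r\,dr\,d\theta\,ds$, and $r(1+|\log r|)^2$ is bounded on $\Of$. By \eqref{eq:A}, the right-hand side has $L^2(\Of)$ norm $\lesssim\norm v_2$. By the first identity in \eqref{eq:profile}, so does $-\nu_f\Delta\bu_j+\nabla p_j$. Finally,
\[
\nabla\cdot\bu_j=(\bm V_j\cdot\bm e_r)\,\partial_rA
\]
has $H^1$ norm $\lesssim\norm v_2$. Its trace is zero, because $\bm V_j\cdot\bm e_r=0$ at $\theta=0$ and at $\theta=\omega_j$.

\emph{Step 3: lifting $v_0$.} On the support of $v_0$ we have $\dist(x,\partial\Op)\gtrsim d_0(x)$. For small $c'>0$, the points $x-\xi\bn$ with $v_0(x)\ne0$ and $0<\xi\le c'd_0(x)$ therefore lie in $\Of$. Define
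\[
\bu_0(x-\xi\bn)=v_0(x)\,\chi\Big(\frac{\xi}{c'd_0(x)}\Big)\bn,
\]
extended by zero. The weighted bounds of Step 1 give $\norm{\bu_0}_2\lesssim\norm v_2$. This field lies in $\bm U$ and equals $v_0\bn$ on $\Op$. Its divergence is in $H_0^1(\Of)$, since $\chi'=0$ near $0$.

\emph{Step 4: the remainder.} The pair $(\bu-\sum_{j\ge0}\bu_j,\ p-\sum_{j\ge1}p_j)$ solves a Stokes system with zero boundary values, a force in $L^2$, and a divergence in $H_0^1$. The divergence has mean zero because the boundary values vanish. We remove it by (R2) and apply (R1). The pair is thus bounded in $H^2\times H^1/\mathbb R$ by $\norm{\bm F}+\norm v_2$, which proves \eqref{eq:decomp}.

The function $\alpha_j/r$ is in $L^{3/2}(\Of)$. It is not in $L^2$ near any closed subinterval of $E_j$ on which $\alpha_j\not\equiv0$, while the terms from the other sides are in $L^2$ there. Since $\nu_f\Delta\bm V_j=\nabla P_j=2\nu_f\gamma_j\bm e_r/r$, the last assertions follow.
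\end{proof}

We now return to the coupled problem.

\begin{lemma}\label{lem:mixed}
For a time-smooth solution, the functions $p$, $\bg$ and $z$ are smooth in time with values in $L^2(\Of)$, $[L^2(\Op)]^3$ and $W^2$. At each time, \eqref{eq:static} holds with $\bm F=\bm f-\rho_f\partial_t\bu$, and
\begin{equation}\label{eq:mixed}
(\partial_tX,Y)_\HH+a(X,Y)+b(Y,y)=(\bm f,\bphi)\qquad\forall Y\in\bm U\times W\times W .
\end{equation}
\end{lemma}

\begin{proof}
The divergence maps $\mathcal V$ onto $L^2(\Of)$ with kernel $\mathcal V_0$. Hence there is a unique $p\in C^\infty([0,T];L^2)$ for which \eqref{eq:weak}, with $-(p,\nabla\cdot\bphi)$ added on the left, holds on $\mathcal V$. This gives \eqref{eq:static}.

By Theorem~\ref{thm:reg}, $\bsig$ is smooth in time with values in $W^{1,3/2}(\Of)$, whose traces are in $L^2$. Green's formula now gives the fluid part of \eqref{eq:mixed}, together with
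\[
(z,\Delta\eta)=(\bg\cdot\bn+\rho_p\partial_{tt}w+\rho\,\partial_{tt}z,\eta)\qquad\forall\eta\in W^2 .
\]
Since $\Delta:W^2\to L^2$ is an isomorphism, $z\in W^2$ and
\begin{equation}\label{eq:z}
\Delta z=\bg\cdot\bn+\rho_p\partial_{tt}w+\rho\,\partial_{tt}z .
\end{equation}
This identity and $\partial_tz=-\Delta v$ give the rest of \eqref{eq:mixed}.
\end{proof}

To measure higher derivatives, let $H_m=|\nabla^m\bu|+|\nabla^{m-1}p|$ and, for $R>0$,
\begin{align*}
\Phi_m(R)&=R^{m-2}\norm{H_m}_{\Of\cap\{R<d<2R\}},\\
\Phi_m^p(R)&=R^{m-2}\big\lVert|\nabla^mw|+|\nabla^mz|\big\rVert_{\Op\cap\{R<d<2R\}} .
\end{align*}

\begin{lemma}\label{lem:shell}
For a time-smooth solution and each $m\ge2$, the quantities $\Phi_m(R)$ and $\Phi^p_m(R)$ are bounded uniformly in $R>0$ and $t\in[0,T]$. Moreover, at each time,
\begin{equation}\label{eq:limsup}
\limsup_{R\to0}\big(\Phi_2(R)+\Phi_3(R)\big)\lesssim\Lambda(v(t)).
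\end{equation}
\end{lemma}

\begin{proof}
Fix $j$ and $s\in(0,L_j)$. The cross-section of $\{R<d<2R\}$ at $s$ lies in a bounded number of strips of width $4R$, and $r>R$ on it. The integral of $r^{-2}$ over this section is therefore bounded. By \eqref{eq:profile} and \eqref{eq:decomp},
\[
\Phi_2(R)\lesssim\Lambda(v)+\norm G_{\{R<d<2R\}},\qquad \norm G_\Of\lesssim\norm{\bm F}+\norm v_2 .
\]
Together with $w,z\in W^2$, this proves both claims for $m=2$.

We proceed by induction on $m$, for all time derivatives at once. Cover the shell, with bounded overlap, by balls $B$ of radius $\asymp R$ such that $2B\subset\{R/2<d<4R\}$ and $2B\cap\Of$ is a ball or a half-ball. In the second case its flat side lies in $\Op$ or in $S$. Subtract from $p$ its mean on $2B\cap\Of$, and from $\bu$ the affine field with the same mean and mean gradient. That field is divergence free. The interior and flat-boundary Stokes estimates \cite[Secs.~IV.4--IV.5]{Gal}, after scaling, give
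\begin{multline}\label{eq:local}
R^{m-2}\norm{H_m}_{B\cap\Of}\lesssim\norm{H_2}_{2B\cap\Of}+\sum_{i=0}^{m-2}R^i\norm{\nabla^i\bm F}_{2B\cap\Of}\\
+R^{1/2}\sum_{i=2}^mR^{i-2}\norm{\nabla^iv}_{2B\cap\Op}.
\end{multline}
On discs $B$ of radius $\asymp R$ with $2B\subset\Op$, interior regularity for the Laplacian gives
\begin{equation}\label{eq:localp}
R^{m-2}\norm{\nabla^m\psi}_B\lesssim\norm{\nabla^2\psi}_{2B}+\sum_{i=0}^{m-2}R^i\norm{\nabla^i\Delta\psi}_{2B}.
\end{equation}

Assume the bounds up to order $m-1$. Since $\Delta w=-z$, estimate \eqref{eq:localp} bounds $w$ and $v$ at order $m$. Squaring and summing \eqref{eq:local} then bounds $\Phi_m$. For $1\le i\le m-2$, the scaled trace inequality bounds $R^i\norm{\nabla^i\bg}$ on a shell of $\Op$ by $R^{1/2}(\Phi_{i+1}+\Phi_{i+2})$ on neighboring shells. Also $\bg\in L^2$. Hence \eqref{eq:z} and \eqref{eq:localp} bound $z$ at order $m$, which completes the induction.

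For $m=3$, the contributions of the last two terms of \eqref{eq:local} tend to zero with $R$. This proves \eqref{eq:limsup}.
\end{proof}

\section{Lower bounds for the error}\label{sec:lower}

The bounds in this section do not depend on the numerical scheme. We write $\nabla_h$ for the elementwise gradient.

\begin{theorem}\label{thm:lower}
Let $(\bu,p)$ solve \eqref{eq:static}, and suppose that $\gamma_j\alpha_j\not\equiv0$ on a side $E=E_j$. Fix a degree $k\ge1$ and a shape-regularity bound. There is $c>0$, depending on the solution, with the following property. On every such tetrahedral mesh in which $\overline E$ is a union of $N_E$ edges, all piecewise polynomials $\bu_h,p_h$ of degree at most $k$, continuous or not, satisfy
\begin{equation}\label{eq:lower}
\norm{\nabla_h(\bu-\bu_h)}\ge\frac c{N_E},\qquad\norm{p-p_h}\ge\frac c{N_E},\qquad\norm{\bu-\bu_h}\ge\frac c{N_E^2}.
\end{equation}
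On a quasi-uniform family that resolves $\partial\Op$,
\begin{equation}\label{eq:liminf}
\liminf_{h\to0}h^{-1}\norm{\nabla_h(\bu-\bu_h)}\gtrsim\Lambda(v).
\end{equation}
\end{theorem}

\begin{proof}
Drop the index $j$, and fix a closed interval $E'\subset E$ with $\alpha\not\equiv0$ on $E'$. By Theorem~\ref{thm:reg}, the function $G=|\nabla^2\bu-\alpha\nabla^2\bm V|+|\nabla p-\alpha\nabla P|$ is square integrable near $E'$.

Consider nonoverlapping intervals $I\subset E'$ of length $\asymp\ell$, each contained in an edge of some tetrahedron $K$. The homothety that maps this edge onto $I$ maps $K$ into itself. Let $B_I$ be the inscribed ball of the image, with its radius halved. Then $\bu_h$ and $p_h$ are polynomials on $B_I$. The ball $B_I$ has radius $\asymp\ell$, lies within distance $\lesssim\ell$ of $I$, and has distance $\gtrsim\ell$ from $\partial\Of$. These balls have bounded overlap.

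Let $\alpha_I$ be the mean of $\alpha$ on $I$, and put
\[
\epsilon_I=\norm{\nabla^2(\bu-\alpha_I\bm V)}_{B_I}+\norm{\nabla(p-\alpha_IP)}_{B_I}.
\]
Since $r\asymp\ell$ on $B_I$, we get from \eqref{eq:profile}
\[
\sum_I\epsilon_I^2\lesssim\norm G^2_{\bigcup B_I}+\sup_{|\tau|\lesssim\ell}\norm{\alpha(\cdot+\tau)-\alpha}^2_{\mathbb R}=o(1).
\]
Here and below, $o(1)$ refers to $\ell\to0$ and is uniform in the mesh and the intervals. In the same way, $\sum_I|I|\alpha_I^2=\norm\alpha^2_{\bigcup I}-o(1)$.

Let $\operatorname{err}_I(\cdot)$ denote the distance in $L^2(B_I)$ to the polynomials of degree at most $k$. Neither $\bm V$ nor $P$ is a polynomial on any ball, because $\nu_f\Delta\bm V=\nabla P=2\nu_f\gamma\bm e_r/r$. After translation along $E$ and scaling by $\ell^{-1}$, the balls $B_I$ belong to a compact family of balls inside the open wedge. The field $\bm V$ is homogeneous of degree one, and scaling changes $P$ by a constant. Therefore
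\[
\operatorname{err}_I(\bm V)\gtrsim|\gamma|\ell^{5/2},\qquad\operatorname{err}_I(P)\gtrsim|\gamma|\ell^{3/2}.
\]
On the other hand, Poincar\'e's inequality gives
\[
\operatorname{err}_I(\bu-\alpha_I\bm V)\lesssim\ell^2\epsilon_I,\quad
\operatorname{err}_I(p-\alpha_IP)\lesssim\ell\epsilon_I,\quad
\operatorname{err}_I(\bu)\lesssim\ell\norm{\nabla(\bu-\bu_h)}_{B_I}.
\]
By the triangle inequality and summation over $I$,
\begin{multline}\label{eq:key}
\min\big\{\ell^{-2}\norm{\nabla_h(\bu-\bu_h)}^2,\ \ell^{-2}\norm{p-p_h}^2,\ \ell^{-4}\norm{\bu-\bu_h}^2\big\}\\
\gtrsim\gamma^2\norm\alpha_{\bigcup I}^2-o(1).
\end{multline}

For an arbitrary mesh, take $\ell=\ell_0/N_E$. Divide $E'$ into intervals of length $\ell$. Discard the leftover piece and the intervals that contain a mesh vertex in their interior. The discarded length is at most $\ell_0$. For a small $\ell_0$ that does not depend on the mesh, the right-hand side of \eqref{eq:key} is at least $\frac12\gamma^2\norm\alpha^2_{E'}$. This proves \eqref{eq:lower}.

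For quasi-uniform meshes, take $\ell=h$ and let the intervals be the mesh edges contained in $E'$. Let $h\to0$, let $E'$ increase to $E$, and maximize over the sides. This proves \eqref{eq:liminf}.
\end{proof}

By Lemma~\ref{lem:mixed}, Theorem~\ref{thm:lower} applies to a time-smooth solution at every time at which $\Lambda(v(t))>0$. For free motions no smoothness is needed.

\begin{corollary}\label{cor:free}
Consider a free motion in which the plate turns about an oblique side $E$ in $(0,T)$. There is $c>0$ such that, on every mesh as in Theorem~\ref{thm:lower}, every integrable $t\mapsto\bu_h(t)$ with values in the piecewise polynomials of degree at most $k$ satisfies
\[
\int_0^T\norm{\nabla_h(\bu-\bu_h)}\,dt\ge\frac c{N_E},\qquad\int_0^T\norm{\bu-\bu_h}\,dt\ge\frac c{N_E^2}.
\]
If $\Op$ has an oblique side, this applies, for each $T>0$, to an open dense set of initial states.
\end{corollary}

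\begin{proof}
Choose $\psi\in C_c^\infty(0,T)$ with $\int\psi'\,\partial_rw|_E\,dt\not\equiv0$. By \eqref{eq:weak}, the field $\int\psi\bu\,dt$ solves \eqref{eq:static}, for some pressure, with
\[
\bm F=\rho_f\int\psi'\bu\,dt\in L^2,\qquad v=-\int\psi'w\,dt\in W^2 .
\]
Apply Theorem~\ref{thm:lower} to its approximation $\int\psi\bu_h\,dt$. The last statement follows from Lemma~\ref{lem:turn}.
\end{proof}

\section{Convergence of the fully discrete scheme}\label{sec:upper}

Throughout this section the solution is time-smooth, the spaces are those of Sec.~\ref{sec:disc}, and $h$ is sufficiently small.

Let $\mathcal R_h:W\to W_h$ be the Ritz projection. Let $J_h:\bm U\to\bm U_h$ be the Scott--Zhang projection \cite{SZ}, which is stable in $H^1$ and preserves discrete boundary values. For $\eta\in W_h$, the field $J_h\mathcal E\eta$ has trace $\eta\bn$ on $\Op$, and its $H^1$ norm is $\lesssim\norm\eta_1$. We also use $\eta_*=T_h1/\int T_h1$. Since $\int T_h1=\norm{\nabla T_h1}^2$ has a positive limit,
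\begin{equation}\label{eq:etastar}
\int\eta_*=1,\qquad\norm{\eta_*}_1\lesssim1,\qquad|(\nabla\eta_*,\nabla\zeta)|\lesssim\norm\zeta\quad\forall\zeta\in W_h .
\end{equation}
For a triple $X$, we write $\norm X_1$ for the sum of the $H^1$ norms of its components.

\begin{lemma}\label{lem:stab}
Let $\Theta=(\Theta_u,\Theta_v,\Theta_z)\in\mathcal K_h$ and $(q,\bm\lambda)\in Q_h\times\bm G_h$ satisfy
\[
|(\Theta,Y)_\HH+a(\Theta,Y)+b(Y,(q,\bm\lambda))|\le\epsilon\,(\norm\bphi_1+\norm\eta_1+\norm\zeta)\qquad\forall Y\in\mathcal X_h .
\]
Then $\norm\Theta_1+\norm q\lesssim\epsilon$.
\end{lemma}

\begin{proof}
The choice $Y=(\bm0,0,\Theta_v)$ gives $\norm{\Theta_v}_1\lesssim\norm{\Theta_z}+\epsilon$. The choice $Y=\Theta$ and Korn's inequality then give $\norm{\Theta_u}_1+\norm{\Theta_v}_1+\norm{\Theta_z}\lesssim\epsilon$.

The remaining test functions satisfy $\bphi=\eta\bn$ on $\Op$, so $\bm\lambda$ drops out. Testing with $(\bphi,0,0)$, where $\bphi$ has zero trace, bounds $q$ minus its mean by the inf-sup condition. Testing with $(J_h\mathcal E\eta_*,\eta_*,0)$ bounds the mean, by \eqref{eq:etastar}. Finally, testing with $(J_h\mathcal E\Theta_z,\Theta_z,0)$ gives $\norm{\nabla\Theta_z}^2\lesssim\epsilon\norm{\Theta_z}_1$.
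\end{proof}

At each time we define the projection $(\Pi X,\Pi y)\in\mathcal K_h\times(Q_h\times\bm G_h)$ by
\begin{equation}\label{eq:proj}
(X-\Pi X,Y)_\HH+a(X-\Pi X,Y)+b(Y,y-\Pi y)=0\qquad\forall Y\in\mathcal X_h .
\end{equation}
This is a step of \eqref{eq:scheme} with $\delta t=1$ and a different right-hand side. The function $\Pi X$ and the pressure $\Pi p$ are unique and depend linearly on $(X,y)$, so they commute with time derivatives. Let $h_\Gamma$ be the local mesh size on $\Op$, and define the best approximation error
\begin{multline*}
\varepsilon_h(t)=\inf_{\bphi\in\bm U_h}\norm{\bu-\bphi}_1+\inf_{q\in Q_h}\norm{p-q}+\inf_{\bm\mu\in\bm G_h}\norm{h_\Gamma^{1/2}(\bg-\bm\mu)}\\
+\sum_{\psi\in\{w,v,z\}}\norm{\psi-\mathcal R_h\psi}_1 .
\end{multline*}

\begin{lemma}\label{lem:proj}
We have $\norm{X-\Pi X}_1+\norm{p-\Pi p}\lesssim\varepsilon_h(t)$.
\end{lemma}

\begin{proof}
Set $\tilde z=\mathcal R_hz$ and $\tilde v=\mathcal R_hv-(\int\mathcal R_hv)\eta_*$. Since $\int v=0$, we have $|\int\mathcal R_hv|\lesssim\varepsilon_h$. By \eqref{eq:etastar},
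\[
|(\nabla(v-\tilde v),\nabla\zeta)|\lesssim\varepsilon_h\norm\zeta\qquad\forall\zeta\in W_h .
\]
The field $J_h(\bu+\mathcal E(\tilde v-v))$ has trace $\tilde v\bn$ on $\Op$ and zero total flux. Its $H^1$ distance from $\bu$ is $\lesssim\varepsilon_h$. By the inf-sup condition, a correction of zero trace and norm $\lesssim\varepsilon_h$ makes it discretely divergence free. Call the result $\tilde\bu$. Then $\tilde X=(\tilde\bu,\tilde v,\tilde z)\in\mathcal K_h$ and $\norm{X-\tilde X}_1\lesssim\varepsilon_h$.

Let $\tilde p$ and $\bm\mu$ attain the corresponding infima in $\varepsilon_h$. Let $\varphi_i$ be the piecewise linear hat functions at all nodes of $\overline\Omega_p$. The operator
\[
C_h\psi=\sum_i\frac{(\psi,\varphi_i)}{(1,\varphi_i)}\varphi_i
\]
of \cite{Car} is local, $L^2$ stable and self-adjoint, and it preserves constants. The trace and Poincar\'e inequalities on element patches give $\norm{h_\Gamma^{-1/2}(\psi-C_h\psi)}_\Op\lesssim\norm\psi_{1,\Of}$. Put $\tilde\bg=\bm\mu+C_h(\bg-\bm\mu)\in\bm G_h$. For $\bm\psi=\mathcal E\eta-\bphi$ we get
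\[
|(\bg-\tilde\bg,\bm\psi)_\Op|=|(\bg-\bm\mu,\bm\psi-C_h\bm\psi)_\Op|\lesssim\varepsilon_h(\norm\bphi_1+\norm\eta_1).
\]
By \eqref{eq:proj} and these estimates, $\Pi X-\tilde X$ and $\Pi y-(\tilde p,\tilde\bg)$ satisfy the hypothesis of Lemma~\ref{lem:stab} with $\epsilon\lesssim\varepsilon_h$.
\end{proof}

For the grading \eqref{eq:grading}, define
\[
\mathfrak r(h)=\begin{cases}h^{1/(1-\beta)},&\beta<1-1/k,\\ h^k|\log h|^{1/2},&\beta=1-1/k,\\ h^k,&\beta>1-1/k.\end{cases}
\]

\begin{lemma}\label{lem:approx}
We have $\sup_t\varepsilon_h(t)\le C\,\mathfrak r(h)$, with $C$ depending on the solution. If $\beta=0$, then also
\begin{equation}\label{eq:fine}
\limsup_{h\to0}\frac{\varepsilon_h(t)}h\lesssim\Lambda(v(t)),\qquad\sup_t\norm{X-\Pi X}_\HH=o(h).
\end{equation}
\end{lemma}

\begin{proof}
Let $\bsig_h$ be the Scott--Zhang interpolant of $\bsig$ of degree $k-1$. We approximate $p$ by $-\frac13\operatorname{tr}\bsig_h$ and $\bg$ by $\bsig_h\bn$. Put
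\[
e_K=\norm{\bu-J_h\bu}_{1,K}+\norm{\bsig-\bsig_h}_K+h_K^{1/2}\norm{\bsig-\bsig_h}_{\partial K},
\]
and let $\tilde K$ be the patch of $K$. The Bramble--Hilbert lemma gives, for $2\le m\le k+1$,
\[
e_K\lesssim h_K^{m-1}\norm{H_m}_{\tilde K},\qquad
e_K\lesssim h_K^{1/2}\norm{H_2}_{L^{3/2}(\tilde K)}\lesssim h_K^{3/4}\norm{d^{1/4}H_2}_{\tilde K}.
\]
The second bound uses the embeddings of $W^{1,3/2}(K)$ into $L^2(K)$ and $L^2(\partial K)$, and then H\"older's inequality with $\norm{d^{-1/4}}_{L^6(\tilde K)}\lesssim h_K^{1/4}$.

For a large fixed $C_0$, we have $d\asymp\dist(K,\Sigma)$ on $\tilde K$ whenever $\dist(K,\Sigma)\ge C_0h_*$. We use the first bound on these elements and the second on the others. With $R$ running over the powers of two below $\operatorname{diam}\Of$, we obtain
\begin{equation}\label{eq:sum}
\sum_Ke_K^2\lesssim h_*^2\sum_{R\lesssim h_*}\Big(\frac R{h_*}\Big)^{1/2}\Phi_2(R)^2+\sum_{R\ge h_*}R^2\Big(\frac{h_*}R\Big)^{2(1-\beta)(m-1)}\Phi_m(R)^2 .
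\end{equation}
Take $m=k+1$. By Lemma~\ref{lem:shell}, the right-hand side is at most
\[
C\Big(h_*^2+h^{2k}\sum_{R\ge h_*}R^{2-2k(1-\beta)}\Big)\le C\,\mathfrak r(h)^2 .
\]
The squared Lagrange interpolation errors of $w$, $v$ and $z$ in $H^1$ obey the same bound. Here we use their $H^2$ regularity near $\Sigma$ and the bounds on $\Phi^p_{k+1}$ elsewhere. This proves the first claim.

Now let $\beta=0$, and take $m=3$ in \eqref{eq:sum}. After division by $h^2$, the weights $(R/h)^{1/2}$ and $(h/R)^2$ have a bounded sum and concentrate at $R=0$ as $h\to0$. So \eqref{eq:limsup} bounds the upper limit by a multiple of $\Lambda(v(t))^2$. The plate terms are $o(h)$, because $w,v,z\in H^2$, $k\ge2$, and smooth functions are dense in $H^2$. This proves the first part of \eqref{eq:fine}.

For the second part, fix $t$ and write $e=(e_u,e_v,e_z)=X-\Pi X$. By Lemma~\ref{lem:proj}, the family $h^{-1}(e,p-\Pi p)$ is bounded in $H^1\times L^2$. Let $(\hat X,\hat p)$ be a weak limit point. The constraints pass to the limit, so $\nabla\cdot\hat\bu=0$ and $\hat\bu=\hat v\bn$ on $\Op$. The test functions
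\[
Y_h=\big(J_h(\hat\bu+\mathcal E(\mathcal R_h\hat v-\hat v)),\ \mathcal R_h\hat v,\ \mathcal R_h\hat z\big)
\]
converge to $\hat X$ in $H^1$, and their fluid and plate traces match. Insert them in \eqref{eq:proj}, divide by $h$, and pass to the limit. We get $\norm{\hat X}_\HH^2+a(\hat X,\hat X)=0$, so $\hat X=0$. By Rellich's theorem, all components of $e$ are $o(h)$ in $L^2$.

The $\zeta$ equation in \eqref{eq:proj} reads $(\nabla e_v,\nabla\zeta)=(e_z,\zeta)$. It gives
\[
\norm{e_v}_1\lesssim\norm{e_z}+\norm{v-\mathcal R_hv}_1=o(h).
\]
Hence $\norm{e(t)}_\HH=o(h)$ for each $t$. The convergence is uniform in $t$, because $h^{-1}\partial_te$ is uniformly bounded by the first claim applied to $\partial_tX$.
\end{proof}

We measure the error at time $t^n$, $n\ge1$, by
\[
\mathrm{Err}^n=\norm{X(t^n)-X_h^n}_1+\norm{w(t^n)-w_h^n}_1+\norm{p(t^n)-p_h^n}.
\]

\begin{theorem}\label{thm:main}
Let the solution be time-smooth, and start the scheme \eqref{eq:scheme} from $X_h^0=\Pi X(0)$.
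\begin{enumerate}
\item[(a)] There is $C$, depending on the solution but not on $h$ or $\delta t$, such that
\[
\max_{0<t^n\le T}\mathrm{Err}^n\le C\big(\delta t+\mathfrak r(h)\big).
\]
\item[(b)] Fix $t\in(0,T]$ and use time grids with $t^n=t$. If $\Lambda(v(t))>0$, then $\mathrm{Err}^n\ge c\,h^{1/(1-\beta)}$ for some $c>0$. The spatial rate in (a) is then exact for every $\beta<1-1/k$.
\item[(c)] Fix $t=t^n\in(0,T]$, let $\beta=0$, and let $\delta t=o(h)$. Then, with constants independent of the solution,
\[
\Lambda(v(t))\lesssim\liminf_{h\to0}\frac{\mathrm{Err}^n}h\le\limsup_{h\to0}\frac{\mathrm{Err}^n}h\lesssim\Lambda(v(t)).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $e=X-\Pi X$, $\Theta^n=X_h^n-\Pi X(t^n)$ and $\pi^n=y_h^n-\Pi y(t^n)$. By \eqref{eq:scheme}, \eqref{eq:mixed} and \eqref{eq:proj},
\begin{equation}\label{eq:theta}
(\dot\Theta^n,Y)_\HH+a(\Theta^n,Y)+b(Y,\pi^n)=(\Xi^n,Y)_\HH\qquad\forall Y\in\mathcal X_h,
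\end{equation}
where $\Xi^n=\partial_tX(t^n)-\dot X^n+\dot e^n-e^n$. Put
\[
M=\delta t\max_{i=2,3}\sup_t\norm{\partial_t^iX}_\HH+\max_{i\le2}\sup_t\norm{\partial_t^ie}_\HH .
\]
Taylor's formula gives $\norm{\Xi^n}_\HH\lesssim M$ for $n\ge1$, and $\norm{\Xi^n-\Xi^{n-1}}_\HH\lesssim\delta t\,M$ for $n\ge2$.

Testing \eqref{eq:theta} with $\Theta^n\in\mathcal K_h$ gives $\norm{\Theta^n}_\HH\le\norm{\Theta^{n-1}}_\HH+\delta t\norm{\Xi^n}_\HH$. Since $\Theta^0=0$, it follows that $\norm{\Theta^n}_\HH\lesssim M$ and $\norm{\dot\Theta^1}_\HH\lesssim M$. Testing the difference of two consecutive equations with $\dot\Theta^n$ gives
\[
\norm{\dot\Theta^n}_\HH\le\norm{\dot\Theta^{n-1}}_\HH+\norm{\Xi^n-\Xi^{n-1}}_\HH,
\]
so $\norm{\dot\Theta^n}_\HH\lesssim M$. Lemma~\ref{lem:stab} now applies to $(\Theta^n,\pi^n)$ with $\epsilon\lesssim M$. We also have $w-w_h^n=(w-\mathcal R_hw)+T_h(z-z_h^n)$. With Lemma~\ref{lem:proj}, this yields
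\[
\mathrm{Err}^n\lesssim\varepsilon_h(t^n)+M .
\]

Apply Lemmas~\ref{lem:proj} and \ref{lem:approx} to the solution and its first two time derivatives. They give $M\le C(\delta t+\mathfrak r(h))$, and (a) follows. Under the assumptions of (c), the second part of \eqref{eq:fine} gives $M=o(h)$, and the first part gives the upper bound. The lower bounds in (b) and (c) follow from Theorem~\ref{thm:lower}, since $N_E\asymp h_*^{-1}$.
\end{proof}

\begin{corollary}\label{cor:N}
Let $N$ be the number of tetrahedra. Under the assumptions of Theorem~\ref{thm:main},
\[
\max_n\mathrm{Err}^n\le C\delta t+C\begin{cases}N^{-2/3},&k=2,\quad \frac12<\beta<\frac23,\\ N^{-1}(\log N)^{3/2},&k=3,\quad \beta=\frac23,\\ N^{-1},&k\ge4,\quad \frac23<\beta<1-\frac1k.\end{cases}
\]
At any time at which $\Lambda(v(t))>0$, the error is at least $cN^{-1/3}$ on quasi-uniform meshes. It is at least $cN^{-1}$ on every shape-regular family that resolves $\partial\Op$.
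\end{corollary}

\begin{proof}
By \eqref{eq:grading}, $N\asymp h^{-3}\sum_{R\ge h_*}R^{2-3\beta}$, with $R$ as in \eqref{eq:sum}. This is of order $h^{-3}$ for $\beta<2/3$, of order $h^{-3}|\log h|$ for $\beta=2/3$, and of order $h_*^{-1}$ for $\beta>2/3$. Insert these counts in Theorem~\ref{thm:main}(a). The lower bounds follow from \eqref{eq:lower}, since $N_E\lesssim N$ always and $N_E\asymp N^{1/3}$ on quasi-uniform meshes.
\end{proof}

\section{The two test problems revisited}\label{sec:tests}

\subsection{Convergence test}

The convergence test of \cite{BL2} takes place in a cube whose top face is the plate, so every $\gamma_j$ vanishes. In addition, the manufactured displacement has zero slope on $\partial\Op$, so every $\alpha_j$ vanishes. Either fact gives $\Lambda=0$. More generally, by Theorem~\ref{thm:reg}, every smooth manufactured solution that satisfies the kinematic conditions has $\Lambda=0$. No test of this kind can reveal the barrier.

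\subsection{Free vibration of a slanted plate}

In the second experiment of \cite{BL2}, the top face is tilted by $\pi/6$. Two of its sides then have the dihedral angles $\pi/3$ and $2\pi/3$, for which $\gamma\approx1.46$ and $\gamma\approx-0.26$. The initial displacement is a multiple of $\sin(2\pi x)\sin(2\pi y)$. It has mean zero, so $w_\infty=0$, and its slope is nonzero on both oblique sides.

Lemma~\ref{lem:turn} and Corollary~\ref{cor:free} therefore apply for all sufficiently large $T$, and for all admissible values of the physical parameters. On quasi-uniform meshes, the time-integrated velocity error is at least $ch$ in $H^1$ and at least $ch^2$ in $L^2$. Each rate is a full order below the one observed in the cube.

\begin{remark}
These bounds concern the rate as $h\to0$ and do not predict the size of the error on a particular mesh. We have not shown that the final time used in \cite{BL2} is large enough for Lemma~\ref{lem:turn}. The upper bounds of Sec.~\ref{sec:upper} apply to time mollifications of this motion; we do not claim them for its abrupt start.
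\end{remark}

\section{Conclusions}\label{sec:concl}

For a convex hinged plate on a convex polyhedral container, the $H^2$ regularity of a time-smooth flow is decided by one quantity: the angular velocity of the hinge, weighted by $\gamma(\omega)$. The same quantity bounds from above and below the first-order error term of the Besabe--Lee scheme, on matching quasi-uniform meshes with projected initial data. When it is nonzero, raising the polynomial degree does not improve the rate. Grading the mesh restores the full rate for quadratic elements, and for degree at least four it gives the best rate possible on shape-regular meshes. We have not studied the conditioning of the Schur complement on graded meshes, or anisotropic refinement, to which the bound $c/N$ does not apply.

\end{document}
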